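# The price of a weight change in the iterative weighted thresholding method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative weighted thresholding method of Zhu, Huang, Chen and Peng updates a vector $x\in\mathbb R^n$ and a binary weight $w$ together. Its convergence proof bounds the number of weight changes by a quantity $\bar J$ proportional to the total decrease of the objective. We study how far this bound can be improved. Let $\mu$ be the penalty parameter, $\varepsilon$ the cap, $1/L$ the step size, and $L_f<L$ the Lipschitz constant of the gradient of the convex loss. When $\mu\varepsilon L_f\ge4$, we prove that there are at most $(L_f/L)\bar J$ changes, and that the factor $L_f/L$ is best possible. It is approached on underdetermined systems where the method, run from a suitable starting point without a stopping test, changes its weight $2^{\Omega(n)}$ times. Hence even an additive term $2^{o(n)}$ does not permit a smaller factor. For all other $\mu$ and $\varepsilon$, we locate the best factor with such an additive term within a ratio of $2$, and within $9/8$ when the method reduces to iterative hard thresholding.

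**Keywords:** Sparse optimization, weighted thresholding, hard thresholding, lower bound, hysteresis.

**AMS subject classifications.** 65K05, 90C26, 90C60

## 1 Introduction

This paper concerns a method for computing sparse solutions of $Ax=b$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Zhu, Huang, Chen and Peng [15] approach this task through the problem

$$\min_{x,w}\ \Phi(x,w)=\mu f(x)+\sum_{i=1}^n w_i(|x_i|-\varepsilon)\quad s.t.\quad w\in\{0,1\}^n,\tag{1}$$

where $f(x)=\frac12\|Ax-b\|^2$ and $\mu,\varepsilon>0$. Their iterative weighted thresholding (IWT) method obtains $(x^{k+1},w^{k+1})$ by solving (1) with $f$ replaced by

$$f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac L2\|x-x^k\|^2 .$$

Here $L$ exceeds the Lipschitz constant $L_f$ of $\nabla f$.

Once the weight stops changing, the method solves a convex problem. The central quantity in its analysis is therefore the number $J$ of indices $k\ge1$ with $w^{k+1}\ne w^k$. Put $\Delta_\Phi=\Phi(x^1,w^1)-\lim_k\Phi(x^k,w^k)$. Theorems 2.2 and 2.4 of [15] give

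$$J\le\bar J:=\begin{cases}\dfrac{2\mu L^2\Delta_\Phi}{L-L_f},&\text{if }\varepsilon\ge\frac1{2\mu L},\\[3mm] \dfrac{L\Delta_\Phi}{\varepsilon(L-L_f)},&\text{if }\varepsilon<\frac1{2\mu L}.\end{cases}\tag{2}$$

This estimate charges each change only to the iteration in which it occurs, and it ignores the dimension. We ask how much can be gained on either count.

### 1.1 Previous work

If $\varepsilon\le\frac1{2\mu L}$, IWT is the iterative hard thresholding method of Blumensath and Davies [1], and a weight change is a support change. In that case (2) is essentially due to Lu [7, Theorem 3.4(i)], who combined sufficient decrease with the jump of the thresholding function. The same two ingredients give finite support identification for other nonconvex penalties [2, 13]. For convex penalties, identification bounds depend instead on a margin at the solution [4, 11]. We know of no earlier improvement of (2) in the generality considered here, and of no example matching it when $J$ is much larger than $n$.

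Our proofs use three ideas from elsewhere. Combining inequalities for smooth convex functions with tuned multipliers is the technique of performance estimation [3]. Doubling a path by adding a few variables goes back to Klee and Minty [6], and was used for the Lasso path by Mairal and Yu [8]. Finally, it is known in mechanics that many slowly driven bistable elements behave like dry friction [5, 9, 12]. Our task is to double a thresholding trajectory repeatedly while wasting almost none of the objective decrease.

### 1.2 Our contribution

Let $q=L_f/L$. Table 1 summarizes the results. The upper bounds hold for every starting point and every smooth convex loss that is bounded below. The lower bounds hold for each fixed choice of $\mu,\varepsilon,L,L_f$. They are given by underdetermined least squares instances with a chosen starting point and $J\ge2^{\Omega(n)}$.

Table 1: bounds on the number of weight changes

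| parameters | upper bound on $J$ | lower bound on $J/\bar J$, up to a factor arbitrarily close to 1 |
|---|---|---|
| $\mu\varepsilon L_f\ge4$ | $q\bar J$ | $q$ |
| all $\mu,\varepsilon>0$ | $q(2-q)\bar J+n$ | $q$ |
| $\varepsilon\le\frac1{2\mu L}$ | $q(2-q)\bar J+n$ | $2q/(1+q)$ |

The first row is the regime reached by the homotopy method of [15] when it increases $\mu$ far enough with $\varepsilon$ fixed. In this regime the infimum of the objective decrease per weight change is exactly

$$\frac1{2\mu}\Big(\frac1{L_f}-\frac1L\Big).$$

This price stays positive as the step size tends to zero, whereas the price given by (2) vanishes. The examples also show, for all parameters, that no bound of the form $J\le2^{o(n)}(1+\bar J)^\nu$ with $\nu<1$ is valid.

Section 2 proves the upper bounds, Section 3 constructs the examples, and Section 4 concludes.

### 1.3 Notations and assumption

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{soft}(y)=\operatorname{sign}(y)\max(|y|-1,0)$. We assume $L>L_f>0$ and put

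$$q=\frac{L_f}L,\quad r=1-q,\quad a=\mu L\varepsilon,\quad \tau=\begin{cases}a+\frac12,&a\ge\frac12,\\ \sqrt{2a},&a<\frac12,\end{cases}\quad\sigma=\min(1,\tau).$$

As in (2), all statements concern the infinite sequence of iterates, without a stopping test.

## 2 Upper bounds on the number of weight changes

In this section $f$ is any convex function that is bounded below and has an $L_f$-Lipschitz gradient. We first normalize the iteration and refine its descent inequality. Then we charge each change to a block of consecutive iterations.

### 2.1 Normalized iteration

Replace $x$ by $\mu Lx$ and $f$ by $\mu^2Lf(\cdot/(\mu L))$, keeping the same letters. Then $\nabla f$ is $q$-Lipschitz. By [15, Lemma 2.1], IWT becomes

$$y^k=x^k-\nabla f(x^k),\qquad x_i^{k+1}=T(y_i^k),\qquad T(y)=\begin{cases}y,&|y|\ge\tau,\\ \operatorname{soft}(y),&|y|<\tau,\end{cases}\tag{3}$$

with $w_i^{k+1}=1$ exactly when $|y_i^k|<\tau$. The function $T$ is odd and nondecreasing, and it has jumps of size $\sigma$ at $\pm\tau$.

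Minimizing over the weight shows that $T(y)$ minimizes $\phi(x)+\frac12(x-y)^2$, where $\phi(x)=\min(|x|,a)$ is the capped $l_1$ penalty [14]. Thus (3) is the proximal gradient method with unit step for $F(x)=f(x)+\sum_i\phi(x_i)$. For $k\ge1$, the value $F(x^k)$ equals $\mu L(\Phi+n\varepsilon)$ at the original iterate. Hence

$$\bar J=\frac{2\Delta}{r\sigma^2},\qquad\text{where }\Delta=F(x^1)-\lim_kF(x^k).\tag{4}$$

Let $d^k=x^{k+1}-x^k$ and $\delta^k=y^k-y^{k-1}$. The usual descent inequality [15, (14)] is

$$F(x^k)-F(x^{k+1})\ge\tfrac r2\|d^k\|^2,\qquad k\ge0.\tag{5}$$

It implies $d^k\to0$. Its proof does not use the form of $\phi$, so it also holds if some coordinates are unpenalized.

### 2.2 A refined descent inequality

Put $\alpha=r/(2q)$, and define

$$Q(d,\delta)=\frac{(\delta-rd)^2}{q^2}+\frac{rd^2-\delta^2}{2q},\qquad D(y,y')=\int_y^{y'}\big(T(t)-T(y)\big)\,dt\ \ge0.$$

The *cost* of coordinate $i$ at step $k\ge1$ is

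$$c_i^k=Q(d_i^k,\delta_i^{k+1})+D(y_i^k,y_i^{k+1}).$$

When one coordinate is under discussion, we omit $i$ and write $k$ as a subscript.

**Lemma 2.1.** *The following statements hold:*

i) $c_k\ge\frac r{2(1+r)}\max(d_k^2,\delta_{k+1}^2)$;

ii) *if $d_k\delta_{k+1}\le0$, then $c_k\ge\alpha d_k^2$;*

iii) *if $T(y)-y$ is constant on the segment from $y_k$ to $y_{k+1}$, then $c_k\ge\alpha(d_k^2-d_{k+1}^2)$;*

iv) $\sum_i\sum_{k\ge1}c_i^k\le\Delta$.

*Proof.* Expanding gives

$$2q^2Q(d,\delta)=(1+r)\delta^2-4rd\delta+r(1+r)d^2.\tag{6}$$

i) The minimum of $Q$ over $\delta$ is $rd^2/(2(1+r))$, and its minimum over $d$ is $\delta^2/(2(1+r))$.

ii) By (6), $Q\ge r(1+r)d^2/(2q^2)\ge\alpha d^2$ when $d\delta\le0$.

iii) Here $d_{k+1}=\delta_{k+1}$ and $D(y_k,y_{k+1})=\delta_{k+1}^2/2$. The definition of $Q$ gives $Q(d,\delta)+\delta^2/2\ge\alpha(d^2-\delta^2)$.

iv) The convex function $\psi(y)=\max_x\{xy-x^2/2-\phi(x)\}$ has the subgradient $T(y)$ at $y$. Therefore $D(y,y')=\psi(y')-\psi(y)-T(y)(y'-y)$, that is,

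$$D(y,y')=\phi(T(y))+\tfrac12(T(y)-y')^2-\phi(T(y'))-\tfrac12(T(y')-y')^2 .$$

Fix $k\ge1$, and write $d=d^k$ and $D^k=\sum_iD(y_i^{k-1},y_i^k)$. The last identity yields

$$F(x^k)-F(x^{k+1})=D^k+\tfrac12\|d\|^2-\big[f(x^{k+1})-f(x^k)-\langle\nabla f(x^k),d\rangle\big].$$

Let $g=\nabla f(x^{k+1})-\nabla f(x^k)=d-\delta^{k+1}$. By [10, Theorem 2.1.5], the bracket is at most $\langle g,d\rangle-\|g\|^2/(2q)$, and $\langle g,d\rangle-\|g\|^2/q\ge0$. Subtracting $r/q$ times the latter quantity, we obtain

$$F(x^k)-F(x^{k+1})\ge D^k+\tfrac12\|d\|^2-\frac{\langle g,d\rangle}q+\Big(\frac1{q^2}-\frac1{2q}\Big)\|g\|^2=D^k+\sum_iQ(d_i^k,\delta_i^{k+1}).$$

Sum over $k\ge1$ and discard $D^1\ge0$. □

### 2.3 Counting the changes

A coordinate is *released* at step $k\ge1$ if $|y_{k-1}|<\tau\le|y_k|$, so that its weight goes from 1 to 0. It is *captured* if $|y_k|<\tau\le|y_{k-1}|$. In both cases $|d_k|\ge\sigma$.

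**Lemma 2.2.** *Suppose that the weight of a coordinate changes at step $k$. There is $l\in[k,\infty]$ such that this weight does not change at any step in $(k,l]$, and $\sum_{t=k}^lc_t$ is at least*

i) *$\alpha\sigma^2$, for a release;*

ii) *$r\sigma^2/(2(1+r))$, for a capture;*

iii) *$\alpha\sigma^2$, for a capture when $a\ge4/q$.*

*Proof.* i) By symmetry assume $y_k\ge\tau$, so $d_k\ge\sigma$. Let $l\ge k$ be the first index with $\delta_{l+1}\le0$, or $l=\infty$ if there is none. For $k\le t<l$ we have $\tau\le y_t<y_{t+1}$. Thus the weight stays 0, $d_{t+1}>0$, and $c_t\ge\alpha(d_t^2-d_{t+1}^2)$ by Lemma 2.1 iii). If $l$ is finite, then $c_l\ge\alpha d_l^2$ by Lemma 2.1 ii). Otherwise we use $d_t\to0$. In both cases the sum is at least $\alpha d_k^2$.

ii) Take $l=k$ and apply Lemma 2.1 i).

iii) Now $\sigma=1$. Put $\kappa=q/4$, so that $\kappa\tau\ge1$. Since $2\alpha\kappa=r/4$, Lemma 2.1 i) gives

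$$c_t\ge2\alpha\kappa\max(d_t^2,\delta_{t+1}^2).\tag{7}$$

By symmetry assume $x_k=y_{k-1}\le-\tau$, so $d_k\ge1$. Let $l\ge k$ be the first index at which $y_l<y_{l+1}\le-1$ fails, or $l=\infty$ if there is none. For $k\le t\le l$ we have $|y_t|<\tau$, $d_t>0$ and $x_t<0$. Define

$$z_t=\min(d_t,-\kappa x_t).$$

Then $z_k\ge1$. We claim that $c_t\ge\alpha(z_t^2-z_{t+1}^2)$ for $k\le t<l$. If $z_{t+1}=d_{t+1}$, this follows from Lemma 2.1 iii). Otherwise $z_{t+1}=-\kappa x_t-\kappa d_t\ge z_t-\kappa d_t$. Hence

$$z_t^2-z_{t+1}^2\le2z_t(z_t-z_{t+1})\le2\kappa d_t^2,$$

and (7) proves the claim.

If $l=\infty$, then $z_t\to0$ and we are done. If $l$ is finite, it remains to show $c_l\ge\alpha z_l^2$. For $\delta_{l+1}\le0$ this follows from Lemma 2.1 ii). For $\delta_{l+1}>0$ we must have $y_{l+1}>-1$, and so

$$x_{l+1}=\operatorname{soft}(y_l)\ge\min(0,y_l+1)\ge-\delta_{l+1}.$$

Thus $-x_l\le d_l+\delta_{l+1}$ and $z_l^2\le\kappa d_l(d_l+\delta_{l+1})$. Inequality (7) completes the proof. □

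**Theorem 2.1.** *Let $f$ be convex and bounded below, with an $L_f$-Lipschitz gradient, and let $L>L_f$. For every starting point, the following statements hold:*

i) *if $\mu\varepsilon L_f\ge4$, then*

$$J\le q\bar J=\frac{2\mu LL_f}{L-L_f}\,\Delta_\Phi;$$

ii) *for all $\mu,\varepsilon>0$, we have $J\le q(2-q)\bar J+(1-q)\,|\{i:w_i^1=0\}|$.*

*Proof.* Let $N_+$ and $N_-$ be the total numbers of releases and captures over all coordinates. They are finite by (5), and $J\le N:=N_++N_-$. The blocks $[k,l]$ that Lemma 2.2 assigns to different changes of one coordinate are disjoint, and all costs are nonnegative.

i) The assumption says $a\ge4/q$. Lemmas 2.1 iv) and 2.2 give $\alpha\sigma^2N\le\Delta$, which is $N\le q\bar J$ by (4).

ii) In the same way, $N_+/q+N_-/(2-q)\le\bar J$. Multiplying by $q(2-q)$ gives

$$N\le q(2-q)\bar J+(1-q)(N_--N_+).$$

Releases and captures alternate in each coordinate, so $N_--N_+\le|\{i:w_i^1=0\}|$. □

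**Remark.** If $\mu\varepsilon L_f\ge4$ and $L\ge2L_f$, then $J\le4\mu L_f\Delta_\Phi$. The corresponding coefficient in (2) grows linearly with $L$.

## 3 Lower bound with exponentially many weight changes

We work in the normalization of Subsection 2.1. The example has three parts.

- A *load* resists the motion of a scalar input with a force at most $G$. Almost all work done against this force is spent on weight changes.
- A chain of $h$ *levels* turns one sweep of its input into $2^h$ sweeps of the load, without increasing the resistance.
- A *driver* pulls the chain with a force slightly larger than $G$.

### 3.1 Elements

Fix $p\in[q/2,q)$. There will be two kinds of variables, called elements and slow variables. An *element* $x_e$ occurs in exactly one term $\frac p2(x_e-t_e)^2$ of the loss. Its *input* $t_e$ is an affine function of the slow variables. Its *force* $\xi_e=p(t_e-x_e)$ is the derivative of this term with respect to $t_e$.

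Iteration (3) replaces $x_e$ by $T(x_e+\xi_e)$. We call the element *in equilibrium* if $(x_e+\xi_e,x_e)$ lies in the closure of the graph of $T$. Put

$$\tau_1=\tau-\sigma+\frac\sigma p,\qquad t_0=\frac\sigma2,\qquad\beta=pt_0,\qquad\chi(t)=\max(-1,\min(1,pt)).$$

**Lemma 3.1.** *An element in equilibrium satisfies either $\xi=0$ and $|t|\ge\tau$, or $\xi=\chi(t)$ and $|t|\le\tau_1$. In particular, $|\xi|\le1$ and $t\xi\ge0$. Moreover, $\xi=pt$ if $|t|\le t_0$, and $\xi=0$ if $|t|>\tau_1$.*

*Proof.* Let $y=x+\xi$, and note that $t=x+\xi/p$. If $x=y$ and $|y|\ge\tau$, the first alternative holds. Otherwise $x=\operatorname{soft}(y)$ and $|y|\le\tau$. Then $|x|\le\tau-\sigma$ and $|\xi|\le\sigma$, so $|t|\le\tau_1$. For $|y|\le1$ we have $x=0$ and $\xi=pt\in[-1,1]$. For $|y|>1$ we have $\xi=\operatorname{sign}(t)$ and $p|t|>1$. □

The two alternatives overlap on $[\tau,\tau_1]$, where they enclose a hysteresis loop of area

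$$\mathcal A_p=\int_\tau^{\tau+\sigma(1-p)/p}\min(1,pt)\,dt.\tag{8}$$

### 3.2 The load and the walls

Let $M\ge2$ be an integer. The function $\rho(\zeta)=\min\{M,\max(M^2-|\zeta|,0)\}$ is 1-Lipschitz and has integral $B=2M^3-M^2$. Divide $[-M^2,M^2]$ into $B$ consecutive intervals, on each of which $\rho$ has integral 1. Choose a point $\zeta_i$ in the $i$-th interval so that the $4B$ numbers

$$\zeta_i\pm\tau,\quad\zeta_i\pm\tau_1\qquad(1\le i\le B)\tag{9}$$

are distinct. The *load* with input $u_0$ consists of $B$ elements with inputs $u_0-\zeta_i$. Let $\Xi_0$ be the sum of their forces, and put

$$G=M\mathcal A_p+\tau_1^2+4,\qquad R_0=M^2+\tau_1+2.$$

**Lemma 3.2.** *If all elements of the load are in equilibrium, then $|\Xi_0|\le G$. If also $|u_0|\ge R_0$, then $\Xi_0=0$.*

*Proof.* Let $\bar\xi$ equal $\chi$ on $(-\tau,\tau_1]$ and 0 elsewhere. Its integral is $\mathcal A_p$, its total variation is at most 4, and $\int|t\bar\xi(t)|\,dt\le\tau_1^2$. By Lemma 3.1, an equilibrium force satisfies $-\bar\xi(-t)\le\xi\le\bar\xi(t)$. Comparing each term with its $\rho$-average over the corresponding interval gives

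$$\Xi_0\le\sum_i\bar\xi(u_0-\zeta_i)\le\int\bar\xi(t)\rho(u_0-t)\,dt+4\le\rho(u_0)\mathcal A_p+\tau_1^2+4\le G.$$

The lower bound is symmetric. If $|u_0|\ge R_0$, all inputs exceed $\tau_1$ in absolute value. □

Next we build a component that pushes strongly and pulls weakly. Let $\Lambda$, $P$ and $K$ be the least integers with

$$\Lambda>(\tau_1+t_0)/t_0,\qquad P\ge1/\beta,\qquad K>2/\beta.$$

Since $p\ge q/2$, they are bounded in terms of $q$ and $a$. Put

$$\ell=\frac G{2\Lambda^P},\qquad\omega_0=\frac{2t_0}\ell,\qquad\omega=\frac{\tau_1+t_0}\ell\ge\omega_0,\qquad H=2K\omega.$$

A *wall* with *gap* $z$ consists of groups of elements indexed by $\nu=0,\dots,P$. Group $\nu$ has $\Lambda^{P-\nu}$ elements, each with input $\ell\Lambda^\nu z-t_0$. Let $\pi$ be the derivative of the sum of their terms with respect to $z$. Thus $\pi$ is $G/2$ times the sum of the mean forces of the groups.

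**Lemma 3.3.** *If all elements of a wall are in equilibrium, then the following statements hold:*

i) $\pi\le G/2$;

ii) *if $z=0$, then $\pi\le-(1+\beta)G/2$;*

iii) *if $z\ge\omega_0$, then $\pi\ge0$, and if $z=\omega_0$, then $\pi\ge\beta G/2$;*

iv) *if $z>\omega$, then $\pi=0$.*

*Proof.* We apply Lemma 3.1.

i) Group $\nu$ can have a positive mean force only if $t_0<\ell\Lambda^\nu z\le\tau_1+t_0$. By the choice of $\Lambda$, this holds for at most one $\nu$.

ii) Every force equals $-\beta$, and $(P+1)\beta\ge1+\beta$.

iii) All inputs are positive. At $z=\omega_0$, the forces in group 0 equal $\beta$.

iv) All inputs exceed $\tau_1$. □

### 3.3 The instance and its equilibria

Fix $h\ge1$, and let $R_j=2R_{j-1}+3H$ for $1\le j\le h$. Then $R_h\le2^h(R_0+3H)$.

The slow variables of level $j\in\{1,\dots,h\}$ are $v_{j,0},\dots,v_{j,K-1}$. One more slow variable, the driver $s$, forms level $h+1$. Define the affine functions

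$$u_h=s,\qquad u_{j-1}=\frac1K\sum_{i=0}^{K-1}v_{j,i}-R_{j-1}-2H\qquad(1\le j\le h).$$

The loss $E$ is the sum of the terms of the following components:

1. the load with input $u_0$;
2. for each $(j,i)$, two walls with gaps $v_{j,i}\pm(u_j-2i\omega)$, whose forces are denoted by $\pi_{j,i}^\pm$;
3. one element with input $\ell_*(s-R_h)$ and force $\xi_*$, where $\ell_*=(G+4)/\beta$;
4. the driving term $\frac\lambda2\big(s-\frac{G+2}\lambda\big)^2$, where $\lambda=1/(R_h+1)$.

Put $\Xi_j=\sum_i(\pi_{j,i}^+-\pi_{j,i}^-)$ for $1\le j\le h$. The chain rule gives

$$\frac{\partial E}{\partial v_{j,i}}=\pi_{j,i}^++\pi_{j,i}^-+\frac{\Xi_{j-1}}K,\qquad\frac{\partial E}{\partial s}=\Xi_h+\ell_*\xi_*+\lambda s-G-2.\tag{10}$$

We write $\nabla_jE$ for the gradient with respect to the variables of level $j$.

Let $S=R_h+t_0/\ell_*\le R_h+1$, and consider the constraints

$$-R_h-1\le s\le S,\qquad 0\le o_{j,i}:=v_{j,i}-|u_j-2i\omega|\le\omega_0\quad\text{for all }(j,i).\tag{11}$$

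They confine the slow variables to a compact set, on which all inputs satisfy $|t_e|\le X$ for some $X$. Let $\Omega$ be the compact set of states that satisfy (11) and $|x_e|\le X$ for all $e$. On $\Omega$, the mean of the $v_{j,i}$ differs from $|u_j|$ by at most $H$. Hence

$$|u_j|\le H\ \Rightarrow\ u_{j-1}\le-R_{j-1},\qquad\quad|u_j|\ge R_j\ \Rightarrow\ u_{j-1}\ge R_{j-1}.\tag{12}$$

Call a state *$j$-balanced* if all elements are in equilibrium and $\nabla_lE=0$ for $1\le l\le j$.

**Lemma 3.4.** *For states in $\Omega$, the following statements hold:*

i) *if the state is $j$-balanced, $0\le j\le h$, then $|\Xi_j|\le G$, and $\Xi_j=0$ when $|u_j|\ge R_j$;*

ii) *if it is $(j-1)$-balanced, $1\le j\le h$, then $\partial E/\partial v_{j,i}$ is negative when $o_{j,i}=0$ and positive when $o_{j,i}=\omega_0$;*

iii) *if it is $h$-balanced, then $\partial E/\partial s$ is negative when $s\le R_h$ and positive when $s=S$.*

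*Proof.* i) We use induction on $j$, starting from Lemma 3.2. If $|u_j-2i\omega|>\omega/2$, one of the two gaps of $(j,i)$ exceeds $\omega$. One of $\pi_{j,i}^\pm$ then vanishes, and (10) gives

$$|\pi_{j,i}^+-\pi_{j,i}^-|=|\Xi_{j-1}|/K.$$

If this is the case for every $i$, then $|\Xi_j|\le|\Xi_{j-1}|\le G$. This covers $|u_j|\ge R_j$, where $\Xi_{j-1}=0$ by (12) and the induction hypothesis.

Otherwise $|u_j-2i\omega|\le\omega/2$ for exactly one $i$. Then $|u_j|\le H$, so again $\Xi_{j-1}=0$ by (12). All other indices contribute zero to $\Xi_j$. For this $i$, (10) gives $\pi_{j,i}^+=-\pi_{j,i}^-$, and both numbers are at most $G/2$. Hence $|\Xi_j|\le G$.

ii) If $o_{j,i}=0$, one gap is zero, and Lemma 3.3 gives $\pi_{j,i}^++\pi_{j,i}^-\le-\beta G/2$. If $o_{j,i}=\omega_0$, the smaller gap is $\omega_0$, and this sum is at least $\beta G/2$. Statement i) gives $|\Xi_{j-1}|/K\le G/K<\beta G/2$.

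iii) On $\Omega$ we have $|\lambda s|\le1$. If $s\le R_h$, then $\xi_*\le0$ and $\Xi_h\le G$, so $\partial E/\partial s\le-1$. If $s=S$, then $\Xi_h=0$ and $\ell_*\xi_*=G+4$, so $\partial E/\partial s\ge1$. □

### 3.4 The trajectory

Start from $s=-R_h$, all $o_{j,i}=\omega_0/2$, and all $x_e=t_e$. These conditions determine a state of $\Omega$, level by level from the top. For $0<\eta<1$, consider the simultaneous updates

$$x_e\leftarrow T(x_e+\xi_e),\qquad v\leftarrow v-\eta^j\,\frac{\partial E}{\partial v}\quad\text{for each slow variable $v$ of level }j.\tag{13}$$

Neither $E$, nor $\Omega$, nor the starting state depends on $\eta$. In this subsection, constants may depend on everything except $\eta$.

In the coordinates $x_e$ and $\eta^{-j/2}v$, iteration (13) is the unit step proximal gradient method for the nonnegative function $E+\sum_e\phi(x_e)$. As $\eta\to0$, the Hessian of $E$ in these coordinates tends to $\operatorname{diag}(pI,0)$. Its norm is therefore at most $q$ for small $\eta$. By (5), there is a constant $C_0$ with

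$$\sum_{k\ge0}\Big(\sum_e(x_e^{k+1}-x_e^k)^2+\sum_{j=1}^{h+1}\eta^j\|\nabla_jE^k\|^2\Big)\le C_0,\tag{14}$$

where $\nabla_jE^k$ is evaluated at the $k$-th state.

**Lemma 3.5.** *For all sufficiently small $\eta$, the iterates of (13) stay in $\Omega$, and $s^k>R_h$ for some $k$.*

*Proof.* Let $v$ be a slow variable of level $j$. Let $o$ be the associated quantity in (11), namely $o_{j,i}$ or $s$, and let $[o_-,o_+]$ be its permitted range. Given $c>0$, call a state *$j$-calm* if

$$|T(x_e+\xi_e)-x_e|\le c\ \text{ for all }e,\qquad\|\nabla_lE\|\le c\ \text{ for all }1\le l<j.$$

There is $c>0$ such that, for every such $v$ and every $j$-calm state of $\Omega$,

$$o\le o_-+c\ \Rightarrow\ \frac{\partial E}{\partial v}\le-c,\qquad\quad o\ge o_+-c\ \Rightarrow\ \frac{\partial E}{\partial v}\ge c.\tag{15}$$

Indeed, counterexamples with $c\to0$ would have a $(j-1)$-balanced limit point in $\Omega$ contradicting Lemma 3.4 ii) or iii). Decrease $c$ so that every $o$ starts in $(o_-+c,o_+-c)$. By (14), at most $C_0c^{-2}\eta^{1-j}$ iterates fail to be $j$-calm.

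Suppose that the states $0,\dots,k_1$ lie in $\Omega$ and the next one does not. The bounds on the elements persist, because $|T(y)|\le|y|$ and $x_e+\xi_e=(1-p)x_e+pt_e$. Hence some $o$, of some level $j$, leaves its range. Assume $o^{k_1+1}>o_+$, the other case being symmetric. Let $k_0\le k_1$ be the last index with $o^{k_0}<o_+-c$.

The gradient of $E$ is bounded on $\Omega$, and $o-v$ is a Lipschitz function of level $j+1$ alone (it is zero for the driver). Therefore

$$o^{k+1}-o^k=-\eta^j\,\frac{\partial E}{\partial v}+O(\eta^{j+1})\qquad(k\le k_1).$$

This increment is always $O(\eta^j)$. By (15), for small $\eta$ it is negative at each $j$-calm index in $(k_0,k_1]$. Consequently

$$c<o^{k_1+1}-o^{k_0}\le O(\eta^j)\big(1+C_0c^{-2}\eta^{1-j}\big)=O(\eta),$$

which is false for small $\eta$. So the iterates stay in $\Omega$.

By (14), any limit point of the iterates is $h$-balanced and has $\partial E/\partial s=0$. Lemma 3.4 iii) shows that $s>R_h$ at this point. □

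**Lemma 3.6.** *For all sufficiently small $\eta$, there are at least $2^{h+1}B$ distinct steps $k\ge1$ at which the weight of a load element changes.*

*Proof.* A *sweep* of $u_j$ is a time interval at one end of which $u_j\le-R_j$, and at the other end of which $u_j\ge R_j$. By Lemma 3.5, $u_h$ has a sweep. Each $u_j$ moves by $O(\eta)$ per step, so it visits $[-H,H]$ during a sweep. By (12), each sweep of $u_j$ splits into two sweeps of $u_{j-1}$. Thus $u_0$ has $2^h$ consecutive sweeps.

Fix a load element with input $t^k=u_0^k-\zeta_i$, and omit its index. Then

$$y^k=(1-p)x^k+pt^k,\qquad x^{k+1}=T(y^k).$$

Call step $k$ *quiet* if $|d^k|\le\eta^{1/3}$. Step 0 is quiet, since $x^0=t^0$ and $|t^0|>\tau$ by (12). By (14), at most $C_0\eta^{-2/3}$ steps are not quiet. Hence the input varies by $O(\eta^{1/3})$ between consecutive quiet steps.

Define $\Theta(y)=T(y)+(y-T(y))/p$. For $|y|\ge\tau$ we have $\Theta(y)=y$. On $(-\tau,\tau)$, the function $\Theta$ is increasing and Lipschitz, with limits $\pm\tau_1$ at the endpoints. At a quiet step,

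$$t^k=\Theta(y^k)+\frac{1-p}p\,d^k=\Theta(y^k)+O(\eta^{1/3}).\tag{16}$$

So, for small $\eta$, a quiet step produces weight 1 if $|t^k|\le\tau/2$, and weight 0 if $|t^k|\ge\tau_1+1$.

During a sweep the input crosses all of $[-\tau_1-2,\tau_1+2]$. The first and last quiet steps of the sweep therefore produce weight 0, and some quiet step between them produces weight 1. Each load element thus changes its weight at least twice per sweep.

It remains to exclude simultaneous changes. Suppose that our element changes its weight at step $k$. This step is not quiet, since $|d^k|\ge\sigma$. Let $l<k$ be the last quiet step before it. Step $l+1$ is not quiet, so for small $\eta$,

$$|y^{l+1}-y^l|\le(1-p)\eta^{1/3}+O(\eta)\le\eta^{1/3}<|T(y^{l+1})-T(y^l)|.$$

The function $T$ is 1-Lipschitz on every interval that avoids $\pm\tau$. Hence $y^l$ is within $\eta^{1/3}$ of $\tau$ or $-\tau$. By (16), $t^l$ is within $O(\eta^{1/3})$ of $\{\pm\tau,\pm\tau_1\}$, and so is $t^k$. Thus $u_0^k$ is within $O(\eta^{1/3})$ of one of the four numbers (9) belonging to this element. Since the numbers (9) are distinct, for small $\eta$ no two load elements change at the same step. □

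### 3.5 The lower bound

With $\mathcal A_q$ defined by (8), put $\theta=r\sigma^2/\mathcal A_q$. The interval of integration has length $\sigma r/q$, and the integrand is at most $\sigma$ on it. Hence $\theta\ge q$. If $\varepsilon\le\frac1{2\mu L}$, then $\sigma=\tau$ and $\mathcal A_q=\tau^2(1-q^2)/(2q)$, so $\theta=2q/(1+q)$.

**Theorem 3.1.** *Fix $\mu,\varepsilon>0$ and $L>L_f>0$. There is a constant $C$, depending only on $q$ and $a$, with the following property. For every $\gamma\in(0,1)$ and all sufficiently large integers $h$, there are $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $x^0\in\mathbb R^n$ such that:*

i) *$A$ has full row rank, $m<n$, $\|A\|^2=L_f$, and $h\le n\le Ch$;*

ii) *IWT for $f(x)=\frac12\|Ax-b\|^2$, started from $x^0$, satisfies*

$$J\ge2^h\qquad\text{and}\qquad J\ge(1-\gamma)\,\theta\,\bar J.$$

*Proof.* Given $p$, $M$ and $h$, choose $\eta$ small enough for Subsection 3.4. Take as unknowns the elements $x_e$ and, for each slow variable $v$ of level $j$, the coordinate $Z+\eta^{-j/2}v$. Here $Z$ is so large that these coordinates are at least $\tau$ on $\Omega$. On $[\tau,\infty)$, the map $T$ is the identity and $\phi$ is constant. By Lemma 3.5 and induction on $k$, iteration (3) for the loss $E$ coincides with (13). Add one more unknown with its own term $\frac q2x^2$, and start it at zero, where it stays.

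The resulting loss has the form $\frac12\|\hat Ax-\hat b\|^2$, with one row for each square, and $\|\hat A\|^2=q$. Every row except the driving row contains an unknown that occurs in no other row, and the driving row is nonzero. So $\hat A$ has full row rank, and $n-m=hK>0$. To undo the normalization, take $A=\sqrt L\hat A$ and $b=\hat b/(\mu\sqrt L)$, and divide the starting point by $\mu L$. The dimension is

$$n=B+3+hK\Big(1+2\sum_{\nu=0}^P\Lambda^\nu\Big).$$

For fixed $M$ and large $h$, this proves i).

Lemma 3.6 gives $J\ge2^{h+1}B$. We now bound $\Delta$. Initially the quadratic terms of all elements vanish, and the penalties sum to at most $na$. All these terms remain nonnegative. On $\Omega$, the derivative of the driving term has absolute value at most $G+3$, and $|s-s^0|\le2R_h+1$. Hence

$$\Delta\le F(x^0)-\lim_kF(x^k)\le na+(G+3)\big(2^{h+1}(R_0+3H)+1\big).$$

Since $n=O(h)$, it follows that

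$$\limsup_{h\to\infty}\frac\Delta J\le\frac{(G+3)(R_0+3H)}B.$$

As $M\to\infty$, we have $G\sim M\mathcal A_p$, $R_0\sim M^2$, $B\sim2M^3$ and $H\to0$. So the right side tends to $\mathcal A_p/2$, which tends to $\mathcal A_q/2$ as $p\to q$. Choose $p$ close to $q$ and then $M$ large. For all large $h$ we obtain $2(1-\gamma)\Delta\le\mathcal A_qJ$. By (4), this is ii). □

**Corollary 3.1.** *Fix $\mu,\varepsilon>0$ and $L>L_f>0$. Consider all underdetermined systems of full row rank with $\|A\|^2=L_f$, and all starting points. Let $c^*$ be the infimum of the constants $c\ge0$ for which a bound $J\le c\bar J+2^{o(n)}$ holds on this class. Then the following statements hold:*

i) *if $\mu\varepsilon L_f\ge4$, then $c^*=q$, and the supremum of $J/\bar J$ over runs with $\bar J>0$ is also $q$;*

ii) *in all cases $q\le\theta\le c^*\le q(2-q)$;*

iii) *if $\varepsilon\le\frac1{2\mu L}$, then $\frac{2q}{1+q}\le c^*\le\frac98\cdot\frac{2q}{1+q}$;*

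iv) *no bound $J\le2^{o(n)}(1+\bar J)^\nu$ with $0\le\nu<1$ holds on this class.*

*Proof.* If $c<\theta$, choose $\gamma$ with $c<(1-\gamma)\theta$. On the instances of Theorem 3.1, $J-c\bar J$ is at least a fixed positive multiple of $J\ge2^{n/C}$. Thus $c^*\ge\theta$. Together with Theorem 2.1, this gives i) and ii). Statement iii) follows from $(2-q)(1+q)/2\le9/8$. On the same instances $1+\bar J=O(J)$, so the bound in iv) would imply $J^{1-\nu}\le2^{o(n)}$, a contradiction. □

## 4 Conclusions

When $\mu\varepsilon L_f\ge4$, the bound of [15] on the number of weight changes can be improved by the factor $L_f/L$ and no further. Instances of dimension $O(\log J)$ come arbitrarily close to the improved bound. For all parameters, the linear dependence on the objective decrease is necessary, even if a factor subexponential in the dimension is allowed.

We have not determined the exact factor when $\mu\varepsilon L_f<4$. Moreover, our examples use a chosen starting point and columns of very different norms, and they move slowly enough that a fixed stopping tolerance may end the run early. It remains open whether the same constant is optimal from $x^0=0$, or for matrices with columns of equal norm.
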